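# Influence Maximization for Small Communities on Normalized Networks: A Reduction to Densest Subhypergraph under Linear Thresholds, and an $r^{0.172}$ Ratio for Threshold Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence Maximization at the Community level (IMC) asks for $k$ seeds that maximize the expected benefit of the communities whose number of active members reaches a threshold. Nguyen, Zhou and Thai reduced Densest $k$-Subgraph to IMC, and gave an $O(\sqrt r)$-approximation for $r$ communities with thresholds at most two. We ask whether their reduction can be reversed. We consider *normalized* networks, in which the weights entering each node sum to at most one, with communities of bounded size and a budget no smaller than the threshold bound. Under the Linear Threshold model the answer is yes. IMC with thresholds at most $d$ reduces to Densest $k$-Subhypergraph of rank $d$ with $\tilde O(r)$ edges, at a loss polylogarithmic in $r$, however large the network is. For thresholds at most two we also obtain a randomized $O(r^{3-2\sqrt2+\epsilon})$-approximation, where $3-2\sqrt2<0.172$. It works under both Linear Threshold and normalized Independent Cascade. Assuming the Dense versus Random conjecture for randomized algorithms, no exponent below $1/6$ is possible. Both algorithms rest on a hierarchy of $O(r)$ hub nodes, built from approximately stable committees.**

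***Index Terms*—Influence Maximization; Approximation Algorithms; Densest Subgraph; Stable Committees**

## I. Introduction

A campaign may gain nothing from a group until several of its members have been won over. Nguyen, Zhou and Thai [1] modeled this by IMC, in which each of $r$ disjoint communities pays its benefit once enough of its members are active. They proved hardness by a reduction from Densest $k$-Subgraph (DkS), in which every edge becomes a community of two.

The networks in that reduction are very simple: each member copies one choice of the planner. In general, influence reaches a member along long random paths, and the number $n$ of possible seeds may be far larger than $r$. It is natural to ask whether this makes the problem harder. *Is IMC, on the networks used in practice, anything more than a densest subgraph problem with about $r$ edges?*

We study this question on networks in which the weights entering each node sum to at most one. Every Linear Threshold (LT) network has this property. So does the weighted cascade, the Independent Cascade (IC) model in which each edge entering $v$ has weight $1/\mathrm{indeg}(v)$. The experiments of [1] use the weighted cascade, with communities of size at most eight by default.

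For such networks, with bounded community size and a budget at least the threshold bound, our contributions are as follows.

- We construct $O(r)$ hubs, arranged in $O(\log r)$ levels, that can stand in for any seed set.
- Under LT, we show that IMC with thresholds at most $d$ and Densest $k$-Subhypergraph of rank $d$ are equivalent up to polylogarithmic factors. The number of communities corresponds to the number of edges (Theorem 1).
- For thresholds at most two, under LT or IC, we give a randomized $O(r^{3-2\sqrt2+\epsilon})$-approximation (Theorem 2). The exponent is within $0.005$ of a lower bound based on the Dense versus Random conjecture (Corollary 1).

**Related work.** Kempe, Kleinberg and Tardos [2] introduced influence maximization and the live-edge descriptions of IC and LT. For IMC with thresholds at most two, the best published ratio in terms of $r$ that we know of is the $O(\sqrt r)$ of [1], which needs neither of our restrictions on weights and sizes. The lower bound in [1] comes from [3] and is of the form $r^{o(1)}$, so it leaves the exponent open. A closely related group objective is studied in [4]. DkS and its hypergraph version also give hardness for other influence problems [5], [6]. Those reductions go *from* densest subgraph problems, whereas ours goes *to* them.

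Bhaskara et al. [7] approximate DkS on $N$ vertices within $N^{1/4+\epsilon}$. For nearly regular graphs of degree $N^a$ their ratio is about $N^{a(1-a)}$. In terms of the number $m$ of edges, this is at worst $m^{3-2\sqrt2}$. The same constant appears for Smallest $m$-Edge Subgraph [8]. Section V uses the backbone and hair steps of [7]. We add a filter that lets these steps count bicliques rather than edges, on irregular instances.

Our hubs rely on the approximately stable committees of Jiang, Munagala and Wang [9], which build on [10]. The last-exit argument in Lemma 7 is in the style of Simon–Lieb inequalities [11].

**Organization.** Section II defines the problem and states the results. Section III constructs the hubs. Section IV gives the reduction under LT, and Section V treats threshold two. Section VI concludes.

## II. Models and Problem Definition

### A. Propagation Model and Problem Definition

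The network is a weighted digraph $G=(V,E,w)$ with $n$ nodes. It is *normalized* if $\sum_u w(u,v)\le1$ for every $v$.

In a *realization*, the nodes choose their *parents* independently of one another. Under IC, node $v$ takes each $u$ as a parent independently with probability $w(u,v)$. Under LT, it takes at most one parent, namely $u$ with probability $w(u,v)$. We draw a *live arc* $v\to u$ from each node to each of its parents. A node is active under a seed set $S$ if a live path leads from it to $S$ [2]. Paths are simple and may consist of one node.

If no two arcs of a set $F$ leave the same node, then in both models $F$ is live with probability $w(F)$, the product of its weights. Under LT, the *trail* of $v$ is the maximal live path starting at $v$. A path $\pi$ from $v$ is a prefix of that trail with probability $w(\pi)$. Hence, in any normalized network,

$$\sum_{\pi\in\Pi}w(\pi)\le1\quad\text{if the paths in $\Pi$ start at one node and none is a prefix of another.}\tag{1}$$

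**Definition 1.** (IMC) *We are given $r$ disjoint communities $C\subseteq V$, with benefits $b_C>0$ and thresholds $1\le h_C\le|C|$, and a budget $k$. A community is influenced if at least $h_C$ of its members are active. Find $S\subseteq V$ with $|S|\le k$ that maximizes $c(S)=\sum_C b_C\Pr[C\text{ is influenced}]$.*

Fix constants $2\le d\le s$. An instance is *$(s,d)$-bounded* if $|C|\le s$ and $h_C\le d$ for all $C$, and $k\ge d$. Hidden constants may depend on $s$, $d$ and $\epsilon$, and we assume $r\ge2$. An *$\alpha$-approximation* is a randomized polynomial-time algorithm whose expected value is at least $1/\alpha$ times the optimum.

**Definition 2.** (DkSH$_d$) *Given a hypergraph with $m$ distinct nonempty edges of size at most $d$, find at most $k$ vertices that contain as many edges as possible.*

### B. Main Results

**Theorem 1.** *Let $\alpha$ be nondecreasing.*

1. *If DkSH$_d$ has an $\alpha(m)$-approximation, then $(s,d)$-bounded IMC under LT has an approximation with ratio $\alpha\big(O(r\log^d r)\big)\cdot O(\log^{2d+2}r)$.*
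2. *If $(s,d)$-bounded IMC has an $\alpha(r)$-approximation under LT, or under the weighted cascade, then DkSH$_d$ has an $\alpha(m)$-approximation.*

Thus, under LT, the infimum of the achievable exponents of $r$ is the same as the infimum of the achievable exponents of $m$ for DkSH$_d$. Part 2 is essentially the reduction of [1], and part 1 is its converse.

**Theorem 2.** *Let $\tau=3-2\sqrt2$. For every fixed $\epsilon>0$, $(s,2)$-bounded IMC on normalized networks has an $O(r^{\tau+\epsilon})$-approximation, under both LT and IC.*

The Dense versus Random conjecture [8], [12, Conjecture 1.4] includes the following case. For every small $\eta>0$, no polynomial-time algorithm distinguishes $G(N,N^{-1/2})$ from graphs containing a subgraph with $k=\sqrt N$ vertices and average degree $k^{1/2-\eta}$.

**Corollary 1.** *If this statement holds for randomized algorithms, then for every $\epsilon>0$, $(2,2)$-bounded IMC has no $O(r^{1/6-\epsilon})$-approximation under LT or under the weighted cascade.*

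### C. Removing the Largest Benefits

The following step lets us ignore additive errors of order $k$.

**Lemma 1.** *For $\alpha\ge1$, an $O(\alpha)$-approximation for $(s,d)$-bounded IMC follows from an algorithm that, whenever all $b_C\le1$, returns a feasible $S$ with $\max c\le\alpha\,(\mathbb E\,c(S)+k)$.*

*Proof.* Let $t=\lfloor k/d\rfloor\ge k/(2d)$. Seeding members directly gives a feasible set $S_0$ that influences the $t$ most valuable communities. If $r\le t$, this is optimal.

Otherwise, scale the benefits so that the $t$-th largest is $1$. Then $c(S_0)\ge k/(2d)$. Delete those $t$ communities and run the algorithm on the rest, obtaining $S$. The original optimum is at most $c(S_0)+\alpha(\mathbb E\,c(S)+2d\,c(S_0))$. Return $S_0$ or $S$ with equal probability. □

From now on all $b_C\le1$, and $S^*$ denotes an optimal seed set. We also use the following standard estimate.

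**Lemma 2.** *If each of $Y_1,\dots,Y_J$ is a sum of independent indicators, then $\mathbb E\max_j(Y_j-2\,\mathbb EY_j)\le\ln J$.*

*Proof.* We have $\mathbb E e^{Y_j}\le e^{(e-1)\mathbb EY_j}$, so $\mathbb E\sum_j e^{Y_j-2\mathbb EY_j}\le J$. Apply Jensen's inequality. □

## III. A Hierarchy of Hubs

Say that a node $v$ *precedes* a set $K$ on a path if $v$ lies on the path and no node of $K$ occurs at or before $v$. We view a path as a voter who prefers its earlier nodes. The next lemma is then the ranking case of the theorem of [9]. We reproduce their argument, with a weaker constant, in the algorithmic form that we need.

**Lemma 3.** *Given a list of $M$ paths and an integer $t\ge1$, one can find in polynomial time a set $K$ of at most $t$ nodes such that each node precedes $K$ on $O(M/t)$ of the paths.*

*Proof.* We may assume $t\le n$. Let $p$ be a distribution on nodes, and draw $v$ and $t$ further nodes independently from $p$. By symmetry, $v$ precedes the other $t$ nodes on a given path with probability at most $1/(t+1)$. The method of conditional expectations therefore finds a set $K(p)$ of at most $t$ nodes such that $v\sim p$ precedes $K(p)$ on at most $M/t$ paths on average.

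Run the Hedge algorithm with the nodes as experts. When it plays $p$, the gain of $v$ is the fraction of paths on which $v$ precedes $K(p)$. After $T=O(t^2\log n)$ rounds its average regret is at most $1/t$ [13]. This gives $T$ sets such that each node precedes a uniformly chosen one of them on at most $2M/t$ paths on average.

For a path $\pi$, record the position at which it first meets each of the $T$ sets, using $\infty$ if it never does. Let $\theta_\pi$ be the least value such that at least $3/4$ of these positions are at most $\theta_\pi$. Call a set *late* for $\pi$ if its position exceeds $\theta_\pi$. Some set $K'$ is late for at most $M/4$ paths.

If $K'$ is not late for $\pi$ and $v$ precedes $K'$ on $\pi$, then $v$ occurs before position $\theta_\pi$. So $v$ precedes at least a quarter of the $T$ sets on $\pi$. For each $v$ there are thus at most $8M/t$ such paths.

Finally, round $t$ down to a power of two. Apply this procedure with sizes $t/2,t/4,\dots,1$, each time to the paths for which the last chosen set was late. At most $M/t^2$ paths remain at the end. Each node precedes the union of the chosen sets on at most

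$$\sum_{j\ge0}\frac{8M4^{-j}}{t2^{-j-1}}+\frac{M}{t^2}=O(M/t)$$

paths. □

In the rest of this section, probabilities refer to LT with the given weights, even when the instance uses IC.

In a realization, consider the subgraph of live arcs reachable from a community $C$. A *junction* of $C$ is a member of $C$ or a node of in-degree at least two in this subgraph. The subgraph has no more arcs than nodes, and at most $s$ nodes of in-degree zero. Hence $C$ has at most $2s$ junctions.

**Lemma 4.** *In polynomial time one can construct sets $K_1\supseteq\dots\supseteq K_L\supseteq K_{L+1}=\emptyset$, with $L=O(\log r)$ and $|K_1|=O(r)$, such that $K_1$ contains all community members. With probability at least $1/2$, every node $v$ satisfies*

$$\sum_C\mathbb E\,\#\{\text{junctions $o$ of $C$}: v\text{ precedes $K_1$ on the trail of }o\}=O(1),\tag{2}$$

$$\sum_{z\in K_i\setminus K_{i+1}}\Pr[v\text{ precedes $K_{i+1}$ on the trail of }z]=O(1)\qquad(1\le i\le L).\tag{3}$$

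*Proof.* Sample realizations and list the trails of all junctions. There are at most $2sr$ trails per realization. Apply Lemma 3 with $t=r$, add all community members to the result, and call it $K_1'$.

Given $K_i'$, sample fresh realizations and list the trails of its nodes. Apply Lemma 3 with $t=\lfloor|K_i'|/2\rfloor$ to obtain $K_{i+1}'$. If $|K_i'|\le1$, put $K_{i+1}'=\emptyset$ and stop.

At each stage, every node precedes the new set on $O(1)$ listed trails per realization, on average. By Hoeffding's inequality, polynomially many samples make these averages accurate to within $1$ for all $n2^n$ pairs of a node and a set. So the true expectations are $O(1)$ as well.

Put $K_i=\bigcup_{j\ge i}K_j'$. The sizes of the $K_j'$ decrease geometrically, which gives the bounds on $L$ and $|K_1|$. Enlarging a set only makes it harder to precede, and $K_i\setminus K_{i+1}\subseteq K_i'$. This gives (2) and (3). □

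We assume henceforth that (2) and (3) hold, which costs a factor of two in the ratio. The nodes of $K_1$ are the *hubs*, and those of $K_i\setminus K_{i+1}$ have *level* $i$.

For a hub $z$ of level $i$, let $x_z$ be the total weight of the paths from $z$ that avoid $K_{i+1}$ and meet $S^*$ exactly in their last node. By (1), $x_z\le1$. Summing (3) over $v\in S^*$ and over the levels gives

$$\sum_z x_z\le BLk$$

for a constant $B\ge1$. So $x$ is a fractional seed set on the hubs that exceeds the budget only by a logarithmic factor. It is used only in the analysis.

A *hub draw* returns $z$ with probability $x_z/(BLk)$, and returns nothing with the remaining probability. For a set $A$ of hubs, write $x(A)=\sum_{z\in A}x_z$. Then

$$\Pr\big[\lfloor k/d\rfloor\text{ independent hub draws meet }A\big]\ge1-e^{-x(A)/(2dBL)}=\Omega(1/L)\min\{1,x(A)\}.\tag{4}$$

## IV. Reduction under the Linear Threshold Model

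### A. Certificates

Fix an LT realization and a community $C$. For each junction of $C$ and each $i\le L$, take the first node of $K_i$ on the trail of that junction, if there is one. These nodes form a set $Q(C)$ of at most $2sL$ hubs.

A *certificate* of $C$ is a set $Z\subseteq Q(C)$ with $|Z|\le d$ that, used as a seed set, influences $C$ in this realization. There are at most $R=(2sL)^d$ certificates.

**Lemma 5.** *Under LT,*

$$c(S^*)\le O(k)+s^d\sum_Cb_C\sum_Z\Pr[Z\text{ is a certificate of }C]\prod_{z\in Z}x_z .$$

*Proof.* Suppose that $S^*$ influences $C$ in a realization. Choose a set $M$ of $h_C$ active members, and follow parents from each of them up to the first seed. These paths form node-disjoint trees rooted at seeds $v_1,\dots,v_j$, where $j\le d$.

In the $p$-th tree, let $o_p$ be the first node common to the paths of all its nodes from $M$. Either $o_p\in M$ or two arcs of the tree enter $o_p$. So $o_p$ is a junction.

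Suppose first that, for some $p$, the segment from $o_p$ to $v_p$ contains no hub. Then a seed precedes $K_1$ on the trail of a junction. By (2) and $b_C\le1$, such realizations contribute $O(k)$ to $c(S^*)$, summed over all communities.

Otherwise, let $z_p$ be the first hub of highest level on the $p$-th segment, and let $i_p$ be its level. Put $Z=\{z_1,\dots,z_j\}$. Cut the trees at these hubs. This leaves a forest $F$ leading from $M$ to $Z$, and paths $\pi_p$ from $z_p$ to $v_p$.

The path $\pi_p$ avoids $K_{i_p+1}$ and meets $S^*$ only in its last node, so it is counted in $x_{z_p}$. No two arcs of $F,\pi_1,\dots,\pi_j$ leave the same node. By a union bound, the second case has probability at most

$$\sum_{(M,Z,F)}w(F)\prod_{z\in Z}x_z,$$

where the sum is over the triples that can arise in this way.

Now consider *any* realization in which such an $F$ is live. Each $o_p$ is again a junction, $z_p$ is the first node of $K_{i_p}$ on its trail, and every node of $M$ reaches $Z$. Hence $Z$ is a certificate.

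For fixed $M$ and $Z$, at most one $F$ is live, since $F$ is recovered by following parents from $M$ up to $Z$. Therefore $\sum_F w(F)\le\Pr[Z\text{ is a certificate of }C]$. There are at most $s^d$ choices of $M$, which completes the proof. □

### B. The Reduction

**Algorithm 1** (IMC under LT)

1. Construct the hubs.
2. Independently for each community $C$, with probability $b_C$, draw a fresh realization and add all certificates of $C$ as edges of a multi-hypergraph on $K_1$.
3. Group the distinct edges by multiplicity, rounded down to a power of two.
4. Run the DkSH$_d$ algorithm on each group. Return the solution $S$ that contains the most edges, counted with multiplicity.

*Proof of Theorem 1.* For part 1, let $e(U)$ count the edges inside $U$, with multiplicity. There are at most $rR$ edges and $O(L)$ groups. Hence

$$\mathbb E\max_{|U|\le k}e(U)\le O(L)\,\alpha(rR)\,\mathbb E\,e(S).$$

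To bound the left side from below, let $U$ be the result of $k$ hub draws. For a set $Z$ of at most $d$ hubs, assign $\lfloor k/d\rfloor$ separate draws to each element. By (4), $Z\subseteq U$ with probability $\Omega(L^{-d})\prod_{z\in Z}x_z$. Lemma 5 now gives

$$c(S^*)\le O(k)+O(L^d)\,\mathbb E\max_{|U|\le k}e(U).$$

To bound $e(S)$ from above, let $Y(U)$ count the communities that were sampled in step 2 and are influenced by $U$ in their own realization. Then $e(U)\le R\,Y(U)$, and $Y(U)$ is a sum of independent indicators with mean $c(U)$. There are at most $(|K_1|+1)^k$ feasible sets of hubs. Lemma 2 gives

$$\mathbb E\,e(S)\le R\big(2\,\mathbb E\,c(S)+O(kL)\big).$$

The three inequalities yield $c(S^*)\le\alpha(rR)\,O(L^{2d+2})\,(\mathbb E\,c(S)+k)$. Lemma 1 proves part 1.

For part 2, instances with $k<d$ can be solved by enumeration. Otherwise, create a source node for each vertex. For each edge $f$, create a community with benefit $1$, threshold $|f|$, and one member for each vertex of $f$. Each member has a single incoming edge, of weight $1$, from the corresponding source.

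This is both an LT instance and a weighted cascade instance, and $r=m$. Replacing a seeded member by its source does not decrease $c$. For a set of sources, $c$ counts the edges inside it. □

*Proof of Corollary 1.* With high probability, $G(N,N^{-1/2})$ has at most $N^{3/2}$ edges, and its subgraphs on $k=\sqrt N$ vertices have $O(k\log N)$ edges. A graph with more than $N^{3/2}$ edges can thus be declared dense at once.

For the remaining graphs, the optima in the two cases differ by a factor $\Omega(N^{1/4-\eta/2}/\log N)$. By part 2 of Theorem 1, the assumed algorithm approximates the optimum within $O(N^{1/4-3\epsilon/2})$. For $\eta<3\epsilon$, polynomially many runs distinguish the two cases. □

## V. Algorithm for Threshold Two

Under IC, a member may reach many hubs of one level in the same realization. Counting certificates would then count one community many times. We therefore reduce to a problem in which each sample is counted only once.

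**Definition 3.** (Pair Cover) *We are given a list of pairs $(A_e,B_e)$ of nonempty sets, of size $m=\sum_e|A_e||B_e|$. Find sets $X,Y$, each of at most $k$ elements, that maximize*

$$\mathrm{cov}(X,Y)=\#\{e: A_e\cap X\ne\emptyset,\ B_e\cap Y\neq\emptyset\}.$$

**Theorem 3.** *For every fixed $\epsilon>0$, Pair Cover has an $O(m^{\tau+\epsilon})$-approximation.*

We first derive Theorem 2 from this result.

### A. From IMC to Pair Cover

Here $d=2$, and probabilities refer to the model of the instance. Let $f_a(S)$ be the probability that node $a$ is active. Define

$$g(S)=\sum_Cb_C\Pr[\text{some single seed of $S$ influences }C],$$

$$P(S)=\sum_{C:\,h_C=2}b_C\sum_{\{a,a'\}\subseteq C}f_a(S)f_{a'}(S),$$

where the inner sum is over pairs of distinct members.

**Lemma 6.** *For every $S$, we have $c(S)\le g(S)+P(S)$, $g(S)\le c(S)$ and $P(S)\le s^2c(S)$.*

*Proof.* Suppose that $C$ is influenced by $S$ but by no single seed. Then $h_C=2$, and two members $a,a'$ have node-disjoint live paths to $S$.

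For fixed $a,a'$, this has probability at most $f_a(S)f_{a'}(S)$. Under IC, this is the van den Berg–Kesten inequality for the disjoint occurrence of increasing events [14]. Under LT, stop the paths at their first seeds and sum the products of their weights. This proves the first claim, and the second is immediate.

For the third, the activation events are increasing in the independent edge states under IC. Under LT, they are decreasing in the independent node thresholds of the equivalent threshold process [2]. By Harris' inequality [14], $a$ and $a'$ are both active with probability at least $f_a(S)f_{a'}(S)$. Sum over the at most $s^2$ pairs in each community. □

For a member $a$, let $A_i(a)$ be the set of nodes of $K_i$ that end a live path from $a$ whose other nodes avoid $K_i$. Put $A(a)=\bigcup_{i\le L}A_i(a)$. This set contains $a$ and can be computed by graph search. By (1), $\mathbb E|A_i(a)|\le1$, so $\mathbb E|A(a)|\le L$.

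**Lemma 7.** *For every member $a$, $f_a(S^*)\le L\cdot\mathbb E\min\{1,x(A(a))\}$.*

*Proof.* Let $U_i$ be the set of nodes reachable from $a$ by live paths that avoid $K_i$. Then $U_1=\emptyset$, and $U_{L+1}$ is the set of all reachable nodes. If $a$ is active, there is therefore an $i\le L$ with

$$U_i\cap S^*=\emptyset,\qquad U_{i+1}\cap S^*\ne\emptyset.\tag{5}$$

Fix $i$ and condition on $(U_i,A_i(a))$. This pair is determined by examining only the parents of nodes in $U_i$. All other nodes still choose their parents independently, with the original distribution.

If (5) holds, some live path from $a$ avoids $K_{i+1}$ and meets $S^*$ exactly in its last node. Let $z$ be its last node in $U_i\cup A_i(a)$. A node of $U_i$ on this path is not a seed, so it has a successor, which again lies in $U_i\cup A_i(a)$. Hence $z\in A_i(a)$, and $z$ has level $i$.

The part of the path starting at $z$ avoids $U_i$ and is counted in $x_z$. By a union bound, the conditional probability of (5) is at most $\min\{1,x(A_i(a))\}$. Sum over $i$. □

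**Algorithm 2** (thresholds at most two)

1. Construct the hubs.
2. Independently for each $C$ with $h_C=2$ and each pair $\{a,a'\}\subseteq C$, with probability $b_C$, add $(A(a),A(a'))$ to a list. Use a fresh realization for each of the two sets.
3. Apply Theorem 3 to the list with budget $\lfloor k/2\rfloor$, obtaining $X,Y$.
4. Maximize a sample estimate of $g$ greedily, obtaining $S_g$.
5. Return $X\cup Y$ or $S_g$ with equal probability.

*Proof of Theorem 2.* The function $g$ is an expected coverage function with values in $[0,r]$. Polynomially many samples estimate it to within $1/4$ on all feasible sets, with high probability. So step 4 gives $\mathbb E\,g(S_g)\ge g(S^*)/2-1$. By Lemmas 1 and 6, it remains to bound $P(S^*)$.

Consider two independent sets of $\lfloor k/2\rfloor$ hub draws. By (4) and Lemma 7, each meets $A(a)$ with probability $\Omega(L^{-2})f_a(S^*)$. Hence there are fixed feasible sets $X^*,Y^*$ with

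$$\mu:=\mathbb E\,\mathrm{cov}(X^*,Y^*)=\Omega(L^{-4})\,P(S^*).$$

The expected size of the list is at most $rs^2L^2$. Suppose that $\mu\ge8$. By Chebyshev's and Markov's inequalities, with probability at least $1/4$ we have both $\mathrm{cov}(X^*,Y^*)\ge\mu/2$ and $m\le4rs^2L^2$. So in all cases

$$\mu\le8+O\big((rL^2)^{\tau+\epsilon}\big)\,\mathbb E\,\mathrm{cov}(X,Y).$$

For fixed sets $X',Y'$ of hubs, $\mathrm{cov}(X',Y')$ is a sum of independent indicators. Its mean is at most $P(X'\cup Y')\le s^2c(X'\cup Y')$. Lemma 2 gives

$$\mathbb E\,\mathrm{cov}(X,Y)\le2s^2\,\mathbb E\,c(X\cup Y)+O(kL).$$

Therefore $P(S^*)\le O(r^{\tau+2\epsilon})\,(\mathbb E\,c(X\cup Y)+k)$. Rescaling $\epsilon$ finishes the proof. □

### B. Candidates for Pair Cover

We may assume $k\le m$. Make separate left and right copies of the elements. Let $\Gamma$ be the bipartite multigraph with an edge $(e,u,v)$ for every $e$, $u\in A_e$ and $v\in B_e$. It has $m$ edges. The definitions below are given for left sets and apply symmetrically to right sets.

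**The filter.** For a nonempty left set $W$, put $a_e=|A_e\cap W|$. Call $e$ *heavy* if $a_e>|W|/k$. Greedily choose a set $T_W$ of $k$ right vertices to maximize the total weight $a_e$ of the non-heavy pairs whose $B_e$ it meets. Let $\mathcal E_W$ be the set of non-heavy pairs whose $B_e$ is disjoint from $T_W$.

**The family.** For each power of two $D\le m$, let $W_D$ be the set of left vertices with degree in $[D,2D)$, and suppose that it is nonempty. Let $\Gamma_D$ consist of the edges $(e,u,v)$ with $u\in W_D$ and $e\in\mathcal E_{W_D}$. We use two operations, each with an integer parameter $0\le j\le\log_2m$.

- A *backbone step* replaces $W$ by the set of vertices whose number of $\Gamma_D$-edges to $W$ lies in $[2^j,2^{j+1})$.
- A *hair step* chooses a vertex $v$ on the side opposite to $W$. It keeps those $u\in W$ for which the number of $\Gamma_D$-edges between $u$ and $v$ belonging to pairs in $\mathcal E_W$ lies in $[2^j,2^{j+1})$.

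The family $\mathcal W$ consists of the sets $W_D$, all singletons, and all nonempty sets obtained from a singleton by at most $\lceil5/\epsilon\rceil$ steps with a common $D$. It can be listed in time $m^{O(1/\epsilon)}$.

**The candidates.** Each left set $W\in\mathcal W$ gives the following feasible solutions.

1. A uniformly random subset of $W$ of size $\min\{k,|W|\}$, together with $k'$ right vertices chosen greedily to maximize cov. There is one such candidate for each $1\le k'\le k$.
2. The set $T_W$, together with $k$ left vertices chosen greedily to maximize cov.

The *density* of a solution $(X,Y)$ is $\mathrm{cov}(X,Y)/(|X|+|Y|)$. Let $\delta$ be the largest expected density of a candidate. Singletons show that $\delta\ge1/2$.

**Lemma 8.** *Let $W\in\mathcal W$ be a left set.*

*(a) Every right set $Y$ with $|Y|\le k$ has $\mathrm{cov}(W,Y)=O(\delta)(|W|+|Y|)$.*

*(b) Every right vertex has $O(\delta|W|/k)$ edges to $W$ that belong to pairs in $\mathcal E_W$.*

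*(c) Every feasible solution covers $O(\delta k)$ pairs outside $\mathcal E_W$.*

*Proof.* The random subset in a candidate of the first kind meets $A_e$ with probability at least $\frac12\min\{1,a_ek/|W|\}$. The greedy completion is within a factor $1-1/e$ of the best one. Hence, whenever $|Y|\le k$,

$$\sum_{e:\,B_e\cap Y\ne\emptyset}\min\Big\{1,\frac{a_ek}{|W|}\Big\}=O(\delta)\big(\min\{k,|W|\}+|Y|\big).\tag{6}$$

Each term with $a_e\ge1$ is at least $\min\{1,k/|W|\}$. This gives (a).

Applying (6) to $Y=T_W$ shows that the total weight covered by $T_W$ is $O(\delta|W|)$. Greedy gains do not increase, so after $k$ choices every vertex has residual gain $O(\delta|W|/k)$. This is (b).

By (6), a feasible solution covers $O(\delta k)$ heavy pairs. By the candidate of the second kind, it covers $O(\delta k)$ pairs whose $B_e$ meets $T_W$. This proves (c). □

### C. Performance Guarantee

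**Lemma 9.** *The optimum of Pair Cover is $O(k\delta\,m^{\tau+\epsilon})$.*

*Proof.* Let $m$ be large in terms of $\epsilon$, and suppose that the optimum exceeds $k\delta m^{\tau+\epsilon}$. Let $\ell=1+\lfloor\log_2m\rfloor$. All other logarithms in this proof have base $m$.

*A dense subgraph.* For each pair covered by an optimal solution, choose one of its edges inside that solution. For some $D$, a $1/\ell$ fraction of these edges have their left endpoint in $W_D$. By Lemma 8(c), all but $O(\delta k)$ of those lie in $\Gamma_D$.

Repeatedly deleting vertices of low degree leaves a nonempty subgraph $H$ of $\Gamma_D$. It has at most $k$ vertices on each side, its edges belong to distinct pairs, and its minimum degree is

$$\Delta\ge\delta\,m^{\tau+\epsilon-o(1)}.$$

Left degrees in $\Gamma_D$ are at most $D_1=2D$. Since $|W_D|\le m/D$, Lemma 8(b) bounds right degrees by $D_2=O(\delta m/(kD))$. Put

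$$\kappa=\log k,\qquad\lambda=\frac{1-\kappa}2,\qquad\lambda_i=\log(D_i/\delta).$$

As $\delta\ge1/2$, we have $\lambda_1+\lambda_2\le2\lambda+o(1)$.

For a set $W\in\mathcal W$ that meets $H$, write

$$q=|W\cap V(H)|,\qquad\xi=\log q\in[0,1],\qquad\rho=\log(|W|/q)\ge0.$$

Primes denote these quantities after one step.

*Backbone steps.* If $W$ is on side $i$ and $\rho\le\tau$, then some backbone step gives

$$\xi'\ge\xi+\tau,\qquad\rho'\le\rho+\lambda_i-\tau-\epsilon/2.\tag{7}$$

Indeed, at least $q\Delta$ edges of $H$ are incident with $W$. For some $j$, the resulting set $W'$ receives at least $q\Delta/\ell$ of them. Then

$$|W'|\le\frac{D_i|W|}{2^j},\qquad q'\ge\frac{q\Delta}{\ell2^{j+1}},$$

which gives the bound on $\rho'$. These edges belong to distinct pairs, so Lemma 8(a) gives $q\Delta/\ell=O(\delta)(|W|+q')$. Since $|W|\le qm^\tau$, it follows that $q'\ge qm^{\tau+\epsilon-o(1)}$.

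*Hair steps.* If $\xi\ge\kappa-\tau$, then some hair step gives

$$\xi'\ge\xi+\tau-\kappa,\qquad\rho'\le\rho-\tau-\epsilon/2.\tag{8}$$

Here $q\Delta\ge\delta k\,m^{\epsilon-o(1)}$. By Lemma 8(c), at least $q\Delta/2$ edges of $H$ incident with $W$ belong to pairs in $\mathcal E_W$. For some $v\in V(H)$ and some $j$, at least $q\Delta/(2k\ell)$ of them join $v$ to the resulting set $W'$. Using Lemma 8(b),

$$q'\ge\frac{q\Delta}{2k\ell\,2^{j+1}},\qquad|W'|=O\Big(\frac{\delta|W|}{k2^j}\Big).$$

Lemma 8(a), applied to singletons, bounds the number of parallel edges by $O(\delta)$. So $2^j=O(\delta)$, and both bounds in (8) follow.

*A potential.* Let $\gamma=\max\{0,\lambda/\tau-1\}$, and note that $\gamma<2$. Since $\kappa+2\lambda=1$,

$$\kappa+\lambda=\kappa^2+3\kappa\lambda+2\lambda^2\ge(3+2\sqrt2)\kappa\lambda=\kappa\lambda/\tau.$$

Thus $(\lambda-\tau)(\kappa-\tau)\le\tau^2$, and we obtain

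$$\gamma(\kappa-\tau)\le\tau,\qquad\tau+\gamma\tau\ge\lambda.\tag{9}$$

Put $\varphi=\rho-\gamma\xi$. Start with a single vertex of $H$ on the side with the smaller $\lambda_i$, so that $\varphi=0$. While $\varphi\le0$, proceed as follows.

- If $\rho\le\tau$, take a backbone step. By (7) and (9), $\varphi'\le\varphi+(\lambda_i-\lambda)-\epsilon/2$.
- If $\rho>\tau$, then $\gamma\xi\ge\rho>\tau\ge\gamma(\kappa-\tau)$, so $\xi>\kappa-\tau$. Take a hair step. By (8) and (9), $\varphi'\le\varphi-\epsilon/2$.

Backbone steps change sides and hair steps do not. By the choice of the starting side, every partial sum of the terms $\lambda_i-\lambda$ is at most $o(1)$. After $t\ge1$ steps we therefore have $\varphi\le-t\epsilon/2+o(1)<0$, so the process can continue.

At $t=\lceil5/\epsilon\rceil$ this gives $\varphi\le-5/2+o(1)$. But $\varphi\ge-\gamma\xi\ge-2$, a contradiction. □

*Proof of Theorem 3.* Densities are at most $m$, and $\delta\ge1/2$. So polynomially many independent trials of every candidate find, with high probability, a solution of density at least $\delta/2$.

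Add its vertices to the output, delete the pairs that it covers, and repeat. Stop when no pairs remain or when at least $k$ vertices have been added, counted with repetition.

Let OPT be the original optimum. If half of the pairs covered by a fixed optimal solution have been deleted, we have covered $\mathrm{OPT}/2$ pairs. Otherwise, Lemma 9 shows that every round had density $\Omega(\mathrm{OPT}/(km^{\tau+\epsilon}))$. In both cases we cover $\Omega(\mathrm{OPT}/m^{\tau+\epsilon})$ pairs.

Each side has at most $2k$ vertices. On any side with more than $k$, keep $k$ uniformly at random. Each covered pair stays covered with probability at least $1/4$. □

## VI. Conclusion

For communities of bounded size and a budget at least the threshold bound, IMC under LT is equivalent, up to polylogarithmic factors, to a densest subhypergraph problem with about one edge per community. For thresholds at most two, the best exponent of $r$ under LT and under the weighted cascade is at most $3-2\sqrt2\approx0.1716$. It is at least $1/6$ if the Dense versus Random conjecture holds for randomized algorithms. The algorithm attaining the upper bound has a running time whose degree grows with $1/\epsilon$, and we make no claim about its practical speed.

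Three questions remain open here. The first is the gap between $1/6$ and $3-2\sqrt2$. The second is whether the reduction to DkSH$_d$, which we prove only for LT, also holds for the weighted cascade. The third is what happens on normalized networks when communities are large.
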